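# Testing and learning additive models under every doubling loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance from a function of independent features to the additive models with interactions of order $d$ is well understood for the squared loss. For the absolute, Huber or Tukey loss, the same tools lose factors that grow with the dimension. We show that no such factor is needed. Split the features at random into $d+1$ groups, draw two levels for each group, and take the alternating sum of the $2^{d+1}$ resulting values. The expected loss of this sum is within a constant factor of the loss of the best additive model, uniformly in the dimension and the marginals, if and only if the loss is doubling. This yields tolerant tests whose cost depends neither on the number of features nor on the number of their values. We also give a polynomial-time query algorithm that returns an additive model without being told the loss. Its expected error is within a constant factor of the optimum for every doubling loss, convex or not.

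## 1 Introduction

An additive model of order $d$ is a sum of functions of at most $d$ features each. Models of orders one and two are standard interpretable predictors and surrogates for black boxes [1, 2].

Suppose that we can evaluate a black box $f$ at points of our choice, and that its $n$ features are independent. We would like to know how well an additive model can imitate $f$, at a cost far below that of fitting one. If the answer is encouraging, we would like to find the model. Both tasks depend on the loss, and we begin with the loss for which both are solved.

### 1.1 The squared loss

The Hoeffding decomposition writes $f$ as an orthogonal sum of components $f_S$, one for each set $S$ of features (see Appendix A). The best model of order $d$ keeps the components with $|S|\le d$.

The mean square of a mixed difference of $f$ is a weighted sum of the variances of these components [3]. A mixed difference over $d+1$ random groups of features therefore measures the error of the best model, up to a factor that depends only on $d$. Bourgain's projection theorem [4] extends this linear theory to the losses $|u|^q$ with $1<q<\infty$.

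### 1.2 A change of loss?

The linear theory stops at the absolute loss. Let $f$ be the indicator of one point of the uniform cube $\{0,1\}^n$. The zero model has absolute error $2^{-n}$, whereas the Hoeffding truncation of order one has error of order $\sqrt n\,2^{-n}$. Under a bounded loss, one very large value of $f$ can ruin the truncation altogether.

Property testing has mostly treated the zero-one loss. Dinur and Golubev [5] and Bogdanov and Prakriya [6] gave constant-query tests for $d=1$. The random mixed difference with $d=1$ is the diamond test of [5], which Westover, Yu and Zheng [7] analysed over $\mathbb F_2$ with a constant that depends on the alphabet. For general $d$ and features uniform on $s$ values, Amireddy, Srinivasan and Sudan [8] gave a test with $s^{O(s^2d)}$ queries. These arguments rely on exact equalities, so they do not apply when $f$ is slightly wrong everywhere.

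For other losses, the available bounds involve the dimension. The test of Bogdanov and Wang [9] covers $d=1$ and the $q$-norms, $q\ge1$, with a number of queries polynomial in $n$. Whitney-type inequalities for mixed differences are known in $L_q$ for all $q>0$ [10, 11], in a fixed dimension.

Fitting meets a similar obstacle. Efficient robust regression assumes anticoncentration or hypercontractivity [12, 13]. Additive models have neither property uniformly, because they include the indicators of rare feature values.

### 1.3 Open questions

Can the distance to additive models be estimated, up to a constant factor, at a cost free of the dimension and of the marginals? We know of no earlier answer for the absolute loss, even when $d=1$.

Can a nearly best model be found in polynomial time when the loss is not convex? Must the learner know the loss at all? Omnipredictors [14] serve many losses at once, but they leave the model class and are post-processed for each loss. Here we ask for an additive model that is used as it stands.

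### 1.4 Main contributions

We answer these questions for every fixed $d$. Theorem 1 determines exactly the losses for which a random mixed difference measures the distance to additive models. They are the doubling losses. Theorem 2 gives one polynomial-time learner that is competitive for all of them, with no additive error.

Several ingredients are borrowed. Restricting to random two-level boxes and gluing the local fits is the plan of [5]. The induction on the dimension follows [7, 15]. The conditioning in our agreement theorem follows Dinur and Steurer [16] and Dinur, Filmus and Harsha [17]. The passage to higher powers uses the idea of Wolff's interpolation theorem [18].

The new difficulty is that local fits agree only approximately, so that about $n^d$ small errors could add up. We control them with an agreement theorem for a truncated Euclidean distance and with a symmetrization that gives the errors random signs.

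Section 2 introduces the contrasts and states the characterization. Section 3 presents the learner. Section 4 shows that small contrasts force a good fit under truncated power losses. Section 5 completes the proofs of both theorems, and Section 6 discusses their limits.

## 2 Factorial contrasts

We define the two quantities to be compared, state the comparison, and record how contrasts react to a change of groups.

### 2.1 Definitions

Let $\mu$ be a product probability measure with full support on a finite set $\Omega=\Omega_1\times\dots\times\Omega_n$. Inside expectations, $X,X',Y,Y^1,Y^2,\dots$ and $a$ denote independent draws from $\mu$. For $A\subset[n]$, let $\bar A$ be its complement, and let $[x,y]_A$ be the point equal to $y$ on $A$ and to $x$ on $\bar A$.

Let $\mathcal A_d$ be the space of sums of real functions of at most $d$ coordinates each.

**Definition 1 (doubling loss).** A *loss* is an even function $\ell:\mathbb R\to[0,\infty)$ that vanishes at $0$ and is nondecreasing on $[0,\infty)$. It is *doubling*, with constant $K\ge1$, if $\ell(2u)\le K\ell(u)$ for all $u$. We put
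$$\operatorname{dist}_d(f)=\inf_{g\in\mathcal A_d}\mathbb E\,\ell\big(f(X)-g(X)\big).$$

**Example 1.** The powers $|u|^q$ with $q>0$ are doubling. So are the Huber, Cauchy, Tukey biweight and zero-one losses.

**Definition 2 (contrast).** Let $\mathbf A=(A_1,\dots,A_k)$ be disjoint, possibly empty, groups of indices, and let $A_J=\bigcup_{j\in J}A_j$. The *contrast* of $f$ is
$$\Delta_{\mathbf A}f(x,y)=\sum_{J\subset[k]}(-1)^{k-|J|}f([x,y]_{A_J}).$$
Put $\tau_f(\mathbf A)=\mathbb E\,\ell(\Delta_{\mathbf A}f(X,Y))$. For $\rho\le1/k$, let $\Gamma_k(f;\rho)$ be the mean of $\tau_f(\mathbf A)$ when the indices are assigned independently, each to group $j$ with probability $\rho$ and to no group with probability $1-k\rho$. Write $\Gamma_k(f)=\Gamma_k(f;1/k)$.

For one group, $\tau_f$ is the two-sample sensitivity measure of Mazo [19], which extends the total Sobol index to discrepancies other than the square.

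The notation $\lesssim$ hides a constant that depends only on $d$ and $K$. We use $\ell(u+v)\le K(\ell(u)+\ell(v))$ without comment.

### 2.2 A characterization

**Theorem 1.** *Let $d\ge1$ and let $\ell$ be a loss. There is a constant $C$ such that*
$$C^{-1}\,\Gamma_{d+1}(f)\le\operatorname{dist}_d(f)\le C\,\Gamma_{d+1}(f)\tag{1}$$
*for all $n$, $\Omega$, $\mu$ and $f:\Omega\to\mathbb R$ if and only if $\ell$ is doubling. In that case $C$ can be chosen to depend only on $d$ and $K$.*

The left inequality and the necessity of doubling are elementary. For the right inequality we first treat the losses $\min(1,|u/t|^p)$, one scale $t$ at a time. We then show that one random model serves all scales, and sum over them. The proof ends in Section 5.

**Remark 1 (tolerant testing).** Suppose that the loss of every contrast is at most $b$, as happens when $\ell$ or $f$ is bounded. Average the losses of $\lceil16Cb/\varepsilon\rceil$ independent contrasts, and accept if the average is at most $\varepsilon/(2C)$.

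If $\operatorname{dist}_d(f)\le\varepsilon/(8C^2)$, Markov's inequality gives acceptance with probability at least $3/4$. If $\operatorname{dist}_d(f)\ge\varepsilon$, Chebyshev's inequality gives rejection with probability at least $3/4$, since each term has variance at most $b\,\Gamma_{d+1}(f)$. The test makes $O_{d,K}(1+b/\varepsilon)$ nonadaptive queries.

**Remark 2 (continuous features).** Inequality (1) extends to arbitrary product probability spaces when $\ell$ is doubling and continuous at $0$, and $\mathbb E\,\ell(f(X))<\infty$. Indeed, there are functions $f_j$, measurable for finite product partitions, with $\mathbb E\,\ell(f-f_j)\to0$. Apply (1) to $f_j$ and pass to the limit, enlarging $C$.

### 2.3 Changing the groups

**Proposition 1.** *Let $\ell$ be doubling and $k\le d+1$.*

1. *$\Gamma_{d+1}(f)\lesssim\operatorname{dist}_d(f)$.*
2. *With the other groups fixed,*
$$\tau_f(A,\dots)\lesssim\tau_f(A\cup A',\dots)\lesssim\tau_f(A,\dots)+\tau_f(A',\dots).$$
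*Hence $\Gamma_k(f;\rho)\lesssim\Gamma_k(f;\rho')$ whenever $\rho\le2\rho'$.*
3. *For the loss $\gamma(u)=1-e^{-u^2}$, the function $\tau_f$ is nondecreasing in each group, and $\gamma(u+v)\le2\gamma(u)+2\gamma(v)$.*

*Proof.* A function of $d$ coordinates ignores one of any $d+1$ groups, so its contrast vanishes. Every point in a contrast has law $\mu$. This proves the first claim.

For the second, take $A$ and $A'$ disjoint and condition on all coordinates of $X$ and $Y$ outside $A\cup A'$. For some function $h$, the contrasts with first group $A\cup A'$ and $A$ are then $h(U',V')-h(U,V)$ and $h(U',V)-h(U,V)$. Here $U$ and $V$ are independent, and primes denote independent copies. Inserting $h(U'',V')$ in the latter difference gives the left inequality. Inserting $h(U',V)$ in the former gives the right one. To compare densities, halve each group at random and enlarge the halves to density $\rho'$.

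For the third, let $\xi$ be centered Gaussian with variance $2$. Then $\gamma(u-v)=\frac12\mathbb E_\xi|e^{i\xi u}-e^{i\xi v}|^2$, which gives the stated inequality for $\gamma$. It also reduces monotonicity to $\mathbb E\operatorname{Var}(e^{i\xi h}\mid V)\le\operatorname{Var}(e^{i\xi h})$ for fixed $\xi$. ∎

## 3 A fit by medians

The learner removes one order at a time, starting from the highest. We describe it and then analyse its three steps.

### 3.1 The algorithm

Identify a set $Z\subset[n]$ with its indicator vector. If $P\in\mathcal A_d$, then $Z\mapsto P([a,x]_Z)$ is a multilinear polynomial of degree at most $d$. Its coefficients of degree $d$ are
$$c_S(P;a,x)=\sum_{Z\subset S}(-1)^{|S\setminus Z|}P([a,x]_Z)\qquad(|S|=d).$$
For fixed $P$ and $a$, this number depends only on $x_S$. It vanishes if $x_i=a_i$ for some $i\in S$.

Fix a fractional factorial design $D$ of strength $4d$, that is, a multiset of points of $\{0,1\}^n$ on which every set of at most $4d$ coordinates is uniform. Fix also an odd integer $m$ with $2^m\ge n^d$. For a family $F=(F_S)$ of functions on $\Omega$, define the random functions
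$$\widehat F_S(x_S)=\operatorname*{median}_{1\le j\le m}F_S([Y^j,x]_S).\tag{2}$$

Start from $f_d=f$. For $k=d,\dots,1$, do the following with fresh draws $a,Y^1,\dots,Y^m$.

1. Given a point $x$, fit a multilinear polynomial of degree at most $k$ to $Z\mapsto f_k([a,x]_Z)$ on $D$ by least absolute deviations. Break ties by any fixed rule. For $|S|=k$, let $F_S(x)$ be the coefficient of $S$, reset to $0$ if $x_i=a_i$ for some $i\in S$.
2. Tabulate the medians (2), using step 1 at the points they require.
3. Put $g_k=\sum_{|S|=k}\widehat F_S$ and $f_{k-1}=f_k-g_k$.

Finally let $g_0$ be the constant $f_0(a)$ for a fresh $a$, and return $\hat g=g_d+\dots+g_0\in\mathcal A_d$.

**Theorem 2.** *For every $f$, every product measure $\mu$ and every doubling loss $\ell$,*
$$\mathbb E\,\ell\big(f(X)-\hat g(X)\big)\le C(d,K)\operatorname{dist}_d(f),$$
*where the expectation includes the randomness of the algorithm. If $n\ge2$ and each feature takes at most $s$ values, the algorithm can be run with $O(d^2\log n)$ draws from $\mu$ and $O_d(s^dn^{3d}\log n)$ nonadaptive queries. For fixed $d$, its running time is polynomial in $n$, $s$ and the bit length of the values of $f$.*

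For the costs, take the least admissible $m$ and a design with $|D|=O_d(n^{2d})$ (Appendix A). Each round has at most $(ns)^d$ table entries. Each entry needs $m$ linear programs on $|D|$ values. The error bound is proved in Section 5.

**From here to the end of Section 4, the loss is $\psi(u)=\min(1,|u|^p)$ for a fixed $p\ge2$.** Its doubling constant is $2^p$. The infimum in $\operatorname{dist}_d$ is attained: once the set on which truncation applies is fixed, an $L_p$ regression problem remains. We write $\|\cdot\|$ for the Euclidean norm of a vector indexed by sets $S$. The propositions are stated at order $d$, and apply at lower orders with the same $D$ and $m$.

### 3.2 Least absolute deviations

The first step resists outliers by a familiar argument; compare [12].

**Proposition 2.** *Let $\hat P$ minimize $\mathbb E_D|h-P|$ over multilinear polynomials of degree at most $d$. Let $P$ be any such polynomial, and let $e$ be the vector of degree-$d$ coefficients of $\hat P-P$. Then $\psi(\|e\|)\lesssim\mathbb E_D\,\psi(h-P)$.*

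*Proof.* Put $Q=\hat P-P$ and $u=h-P$, and suppose $Q\ne0$. The second and fourth moments of $Q$ are the same on $D$ as on the cube. Thus $\|e\|\le2^d\|Q\|_2$ by Parseval's identity. Also, on $D$, we have $\|Q\|_2\le3^d\|Q\|_1$ by Bonami's and Hölder's inequalities.

Pointwise, $|u-Q|-|u|\ge|Q|-2\min(|u|,|Q|)$. By optimality, the left side has nonpositive mean. With $\theta=\Pr_D\{|u|>\|Q\|_1/4\}$, this gives
$$\|Q\|_1\le\tfrac12\|Q\|_1+2\sqrt\theta\,\|Q\|_2.$$
Hence $\theta\ge9^{-d}/16$, and $\mathbb E_D\psi(u)\ge\theta\,\psi(\|Q\|_1/4)\gtrsim\psi(\|e\|)$. ∎

Take $D$ to be the whole cube, $h=Q$ and $P=0$. We find that every polynomial $Q$ of degree at most $d$, with degree-$d$ coefficients $e$, satisfies
$$\psi(\|e\|)\lesssim\mathbb E\,\psi(Q).\tag{3}$$

### 3.3 Medians

We need two inequalities of a standard kind on conditioning.

**Proposition 3.** *Let $S$ range over the sets of size at most $d$.*

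1. *If $w_S\ge0$ are functions on $\Omega$ and $r\ge1$, then*
$$\Big\|\sum_S\mathbb E(w_S\mid X_S)\Big\|_{L_r}\le C(d,r)\Big\|\sum_Sw_S\Big\|_{L_r}.$$
2. *If $B\subset\Omega$ and $H=\{x:\Pr(B\mid X_S=x_S)>\theta\text{ for some }S\}$, then $\mu(H)\lesssim\theta^{-2}\mu(B)$.*

*Proof.* For the first claim it suffices to treat sets of one size $k$. The case $k=0$ is Jensen's inequality. For $k=1$ the summands are independent. Rosenthal's inequality bounds the $r$th moment of their sum by a constant times
$$\Big(\sum_i\mathbb Ew_i\Big)^r+\sum_i\mathbb Ew_i^r\le2\,\mathbb E\Big(\sum_iw_i\Big)^r.$$

For general $k$, a given set meets all groups of a random partition $A_1,\dots,A_k$ with probability $k!/k^k$. By the triangle inequality we may therefore fix the partition and sum only over sets $S=\{i_1,\dots,i_k\}$ with $i_j\in A_j$. Let $E_{j,i}$ integrate out the coordinates in $A_j\setminus\{i\}$. Then $\mathbb E(\cdot\mid X_S)=E_{k,i_k}\cdots E_{1,i_1}$. For $j=1,\dots,k$ in turn, condition on the coordinates outside $A_j$ and apply the case $k=1$ to the functions
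$$\sum_{S:\,i_j=i}E_{j-1,i_{j-1}}\cdots E_{1,i_1}w_S\qquad(i\in A_j).$$

For the second claim, order the sets $S$, and let $w_S(x)$ indicate that $S$ is the first witness of $x\in H$. By Cauchy–Schwarz and the first claim,
$$\theta\mu(H)\le\mathbb E\sum_Sw_S\Pr(B\mid X_S)=\mathbb E\,\mathbf 1_B\sum_S\mathbb E(w_S\mid X_S)\lesssim\sqrt{\mu(B)\mu(H)}.\qquad∎$$

**Proposition 4.** *Let $S$ range over any family of sets of size $d$, and let each $G_S$ be a function of $x_S$. Then*
$$\mathbb E\,\psi(\|\widehat F(X)-G(X)\|)\lesssim\mathbb E\,\psi(\|F(X)-G(X)\|).$$

*Proof.* Medians commute with subtracting $G_S$, so assume $G=0$. Call the right-hand expectation $\beta$. There are at most $2^m$ sets $S$, and each point $[Y^j,X]_S$ has law $\mu$. If $m<4p$, the bound $\|\widehat F(X)\|\le\sum_{S,j}\|F([Y^j,X]_S)\|$ has boundedly many terms and suffices. Assume then that $m\ge4p$.

Let $B=\{\|F\|>1\}$, so that $\mu(B)\le\beta$. Put
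$$b_S=\Pr(B\mid X_S),\qquad\sigma_S^2=\mathbb E(\mathbf 1_{B^c}F_S^2\mid X_S).$$
Let $\mathcal E$ be the event that, for some $S$, at least $m/4$ of the points $[Y^j,X]_S$ lie in $B$. Given $X$, this has probability at most $2^mb_S^{m/4}$ for each $S$. Use Proposition 3(2) with $\theta=2^{-8}$ to get
$$\Pr(\mathcal E)\le\mu(H)+\sum_S2^m\theta^{m/4-1}\mathbb Eb_S\le\mu(H)+256\,\mu(B)\lesssim\beta.$$

Off $\mathcal E$, for every $S$, more than $m/4$ of the points lie outside $B$ and satisfy $|F_S|\ge|\widehat F_S|$. Let $\Lambda$ be $0$ on $\mathcal E$. Off $\mathcal E$, let it be the least nonnegative number such that $\widehat F_S^2\le\Lambda\sigma_S^2$ for all $S$. Markov's inequality and a union bound give, for $t\ge256$,
$$\Pr(\Lambda>t\mid X)\le4^mt^{-m/4}\le(256/t)^p.$$
Thus $\mathbb E(\Lambda^{p/2}\mid X)\lesssim1$. By Proposition 3(1),
$$\mathbb E\,\mathbf 1_{\mathcal E^c}\|\widehat F\|^p\lesssim\mathbb E\Big(\sum_S\sigma_S^2\Big)^{p/2}\lesssim\mathbb E\,\mathbf 1_{B^c}\|F\|^p\le\beta.\qquad∎$$

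### 3.4 Removing the top order

Coefficient errors that are small in Euclidean norm may still have a large sum. The next result shows that this sum is nearly invisible to contrasts over $d$ groups, so it can be left to later rounds.

**Definition 3 (local fit).** The *box* of $(a,x)$ is $\prod_i\{a_i,x_i\}$. A *local fit* is a family $P_{a,x}\in\mathcal A_d$ that depends on $(a,x)$ only through the box. Its *error* is
$$\lambda=\mathbb E\,\psi\big((f-P_{a,X})([a,X]_Z)\big).$$

This number does not depend on $Z\subset[n]$, since exchanging $a_i$ and $X_i$ preserves both their law and the box.

**Proposition 5.** *Let $d\ge1$, and let a local fit have error $\lambda$. Let $G_S(x_S)$, $|S|=d$, be random functions such that $(a,G)$ is independent of $X$. Assume $G_S(x_S)=0$ whenever $x_i=a_i$ for some $i\in S$. Put*
$$g=\sum_SG_S,\qquad\beta=\mathbb E\,\psi(\|c(P_{a,X};a,X)-G(X)\|).$$
*Then $\mathbb E\,\Gamma_d(f-g)\lesssim\lambda+\beta+\Gamma_{d+1}(f)$.*

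*Proof.* Put $h=f-g$. Independently of everything else, draw a uniform assignment $\mathbf A$ of all indices to $d$ groups, a uniform set $Z\subset[n]$, and a point $X'$. Define
$$U=[a,X]_Z,\qquad V=[X,a]_Z,\qquad V'=[X',a]_Z.$$

*Step 1: random signs.* The contrast $\Delta_{\mathbf A}(\cdot)(U,V)$ uses the points $[a,X]_{Z\triangle A_J}$. Applied to $f-P_{a,X}$, it therefore has expected loss $\lesssim\lambda$.

The vanishing assumption gives $c_S(g;a,X)=G_S(X_S)$. Put $e=c(P_{a,X};a,X)-G(X)$. Every monomial that misses a group has zero contrast, so
$$\Delta_{\mathbf A}(P_{a,X}-g)(U,V)=\sum_{S\text{ meets every }A_j}(-1)^{|S\cap Z|}e_S.$$
The vector $e$ does not depend on $Z$. By Bonami's inequality, the $p$th absolute moment of this sum over $Z$ is $\lesssim\|e\|^p$. Hence
$$\mathbb E\,\psi(\Delta_{\mathbf A}h(U,V))\lesssim\lambda+\beta.\tag{4}$$

*Step 2: eliminating $U$.* The groups partition $[n]$, so a contrast integrates $h$ against a tensor product of differences of point masses. In each factor, write $\delta_{V'}-\delta_V=(\delta_{V'}-\delta_U)-(\delta_V-\delta_U)$. This gives
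$$\Delta_{\mathbf A}h(V,V')=\sum_{J\subset[d]}(-1)^{d-|J|}\Delta_{\mathbf A}h(U,[V,V']_{A_J}).$$
Given $(a,G,Z,\mathbf A)$, every pair on the right has the law of $(U,V)$. Thus (4) also holds for $(V,V')$.

*Step 3: eliminating $a$.* Let $A_j'=A_j\setminus Z$. The points $V$ and $V'$ both equal $a$ on $Z$, so
$$\Delta_{\mathbf A}h(V,V')-\Delta_{\mathbf A'}h(X,X')=\Delta_{(\mathbf A',Z)}h(X,V')=\Delta_{(\mathbf A',Z)}f(X,V').$$
The last equality holds because $g\in\mathcal A_d$. Given the groups and $Z$, the points $X$ and $V'$ are independent with law $\mu$. The last term therefore has expected loss $\mathbb E\,\tau_f(\mathbf A',Z)$. Split $Z$ at random into $d$ parts. By Proposition 1, this expectation is $\lesssim\Gamma_{d+1}(f;1/(2d))\lesssim\Gamma_{d+1}(f)$.

Finally, the expected loss of $\Delta_{\mathbf A'}h(X,X')$ is $\mathbb E\,\Gamma_d(h;1/(2d))\gtrsim\mathbb E\,\Gamma_d(h)$. ∎

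## 4 From contrasts to additive models

We now prove that $\operatorname{dist}_d(f)\lesssim\Gamma_{d+1}(f)$ for the loss $\psi$. For $p=2$ we fit $f$ on each box and glue the fits. We then raise the exponent.

### 4.1 Two levels per feature

**Proposition 6.** *If $p=2$ and $\mu$ is uniform on $\{0,1\}^n$, then $\operatorname{dist}_d(h)\lesssim\Gamma_{d+1}(h)$.*

*Proof.* Since $\psi/2\le\gamma\le\psi$, we may work with the loss $\gamma$. Let $\rho=1/(d+1)$. For $-1\le k\le d$, put $r_k(h)=\Gamma_{k+1}(h;\rho)$ and $\delta_k(h)=\operatorname{dist}_k(h)$. By convention, $\mathcal A_{-1}=\{0\}$ and $r_{-1}(h)=\delta_{-1}(h)=\mathbb E\gamma(h)$.

*Step 1: small distances.* Let $k\ge0$, $\delta=\mathbb E\gamma(h)$ and $B=\{|h|\ge2^{-d-1}\}$, so that $\mu(B)\lesssim\delta$. If $|h(X)|\ge1$, then either the contrast has size at least $2^{-d-1}$, or one of its other points lies in $B$. Each other point is obtained by resampling the coordinates of $X$ independently, with a common probability that is at least $\rho$. Small-set expansion gives
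$$q:=\Pr\{|h|\ge1\}\lesssim r_k(h)+\delta^{1+\rho/2}.$$

The function $v=h\mathbf 1\{|h|<1\}$ has bounded contrasts, whose mean square is $\lesssim r_k(h)+q$. A set of more than $k$ indices meets all $k+1$ groups with probability at least $\rho^{k+1}$. By (A1), it follows that $\|v-\Pi_{\le k}v\|_2^2\lesssim r_k(h)+q$. Thus $\delta_k(h)\lesssim r_k(h)+\delta^{1+\rho/2}$.

Apply this to $h-P$ and minimize over $P\in\mathcal A_k$. We obtain $\delta_k(h)\lesssim r_k(h)+\delta_k(h)^{1+\rho/2}$. Hence there are $\kappa>0$ and $M\ge1$, depending only on $d$, such that
$$\delta_k(h)\le\kappa\quad\Longrightarrow\quad\delta_k(h)\le Mr_k(h).\tag{5}$$

*Step 2: induction on $n$.* Put $\varepsilon_k=(\rho/2)^{k+1}\kappa/(4M)$. We claim that $r_k(h)\le\varepsilon_k$ implies $\delta_k(h)\le Mr_k(h)$. This is clear if $k=-1$ or $n=0$. Otherwise let $h_0$ and $h_1$ be the restrictions of $h$ to the two values of the last coordinate. Proposition 1(3) gives
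$$r_k(h)\ge\tfrac12\big(r_k(h_0)+r_k(h_1)\big),\qquad r_k(h)\ge\tfrac\rho2\,r_{k-1}(h_1-h_0).$$
For the first bound, remove $n$ from its group. For the second, keep only the case $n\in A_{k+1}$, shrink that group to $\{n\}$, and use $\Pr\{X_n\ne Y_n\}=1/2$.

By symmetry, assume $r_k(h_0)\le\varepsilon_k$. We also have $r_{k-1}(h_1-h_0)\le\varepsilon_{k-1}$. Since $h=h_0+x_n(h_1-h_0)$, the induction hypothesis yields
$$\delta_k(h)\le2\delta_k(h_0)+2\delta_{k-1}(h_1-h_0)\le\kappa.$$
Now (5) proves the claim. If instead $r_d(h)>\varepsilon_d$, then $\delta_d(h)\le1\le r_d(h)/\varepsilon_d$. ∎

### 4.2 Approximate agreement

Let $\mu$ be general again. For $W\subset[n]$, put $\|e\|_W^2=\sum_{S\subset W}e_S^2$. Let $X^W=[Y,X]_W$ be $X$ with the coordinates outside $W$ resampled.

**Proposition 7.** *Let $p=2$, and let $F=(F_S)_{|S|=d}$ be any family of functions on $\Omega$. With $W$ uniform, put $\eta=\mathbb E\,\psi(\|F(X)-F(X^W)\|_W)$. Then*
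$$\mathbb E\,\psi(\|F(X)-\widehat F(X)\|)\lesssim\eta.$$

*Proof. Step 1: a counting bound.* Fix $T\subset[n]$. For $R\subset\bar T$ with $|R|\le d$, let $V_R$ be the subvector $(F_S)_{S\setminus T=R}$. With $W=T\cup R$, put
$$w=\|F(X)-F(X^W)\|_W^2,\qquad w_R=\sum_{R\subset S\subset W}\big(F_S(X)-F_S(X^W)\big)^2.$$
Then
$$w_R=\|V_R(X)-V_R(X^W)\|^2,\qquad w-w_R=\sum_{R'\subsetneq R}\|V_{R'}(X)-V_{R'}(X^W)\|^2.$$
For a value $z$ of $X_T$, define
$$\Theta(T,z)=\sum_R\mathbb E\big(\mathbf 1\{w-w_R\le4\}\min(1,w_R)\mid X_T=z\big).$$

Average over a uniform $T$ and over $z=X_T$. Reindex the sum over $(T,R)$ by pairs $(W,R)$ with $R\subset W$. For fixed $W$ we have $\sum_Rw_R=2^dw$. If $w\le8$, the sum over $R$ is at most $2^{d+3}\min(1,w)$. If $w>8$, each nonzero term has $w_R>w/2$, so there are at most $2^{d+1}$ such terms. Therefore $\mathbb E\Theta\lesssim\eta$.

*Step 2: decoding given $X_T=z$.* In this step all probabilities are conditional on $X_T=z$. We construct vectors $U_R(x_R)$ by increasing $|R|$. Put
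$$\phi_r(x)=\sum_{|R|<r}\|V_R(x)-U_R(x_R)\|^2,\qquad\beta_r=\mathbb E\min(1,\phi_r),\qquad B_r=\{\phi_r>1\}.$$
Thus $\beta_0=0$ and $\Pr(B_r)\le\beta_r$.

Let $|R|=r$. If $\Pr(B_r\mid X_R=x_R)>1/2$, put $U_R(x_R)=0$. Let $H_r$ be the set of points for which this happens for some such $R$. Proposition 3(2) gives $\Pr(H_r)\lesssim\beta_r$.

Otherwise, average over the points $x'\notin B_r$ with $x'_R=x_R$. For one of them, the choice $U_R(x_R)=V_R(x')$ satisfies
$$\mathbb E\big(\mathbf 1\{X\notin B_r\}\,\psi(\|V_R(X)-U_R(x_R)\|)\mid X_R=x_R\big)\le2\,\mathbb E\big(\mathbf 1\{X,X^{T\cup R}\notin B_r\}\min(1,w_R)\mid X_R=x_R\big).$$
When both points lie outside $B_r$, the triangle inequality gives $w-w_R\le4$, because they share $U_{R'}$ for every $R'\subsetneq R$. Summing over $R$, we get
$$\beta_{r+1}\le\beta_r+\Pr(B_r\cup H_r)+2\Theta\lesssim\beta_r+\Theta.$$
Hence $\beta_{d+1}\lesssim\Theta(T,z)$.

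*Step 3: removing the conditioning.* For $S\subset\bar T$ of size $d$, we have $V_S=F_S$. Write $U^{T,z}$ for the corresponding family $(U_S)$. Taking $z=Y_T$, the first two steps give
$$\mathbb E\,\psi\big(\|F(X^{\bar T})-U^{T,Y_T}(X)\|_{\bar T}\big)\lesssim\eta.$$
By the definition of $\eta$, we may replace $F(X^{\bar T})$ with $F(X)$. For each $(T,Y_T)$, apply Proposition 4 to the sets $S\subset\bar T$. This gives $\mathbb E\,\psi(\|F(X)-\widehat F(X)\|_{\bar T})\lesssim\eta$.

The vector $e=F(X)-\widehat F(X)$ does not depend on $T$. If $e\ne0$, then
$$\mathbb E_T\,\psi(\|e\|_{\bar T})\ge\frac{\mathbb E_T\|e\|_{\bar T}^2}{\|e\|^2}\,\psi(\|e\|)=2^{-d}\psi(\|e\|).\qquad∎$$

### 4.3 Back to general features

**Proposition 8.** *If $p=2$, then $\operatorname{dist}_d(f)\lesssim\Gamma_{d+1}(f)$ for every product measure.*

*Proof.* We use induction on $d$. For $d=0$, take the constant $f(y)$ for the best $y$.

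Let $d\ge1$. A box with its uniform measure is a cube. On each box, choose $P_{a,x}$ by Proposition 6, and extend its terms arbitrarily to $\Omega$.

Two independent uniform points of the box can be written $[a,X]_Z$ and $[a,X]_{Z'}$. Given $Z$ and $Z'$, they coincide outside $Z\triangle Z'$ and are independent draws on it. Averaging over the box thus halves the density of each group. The error of this local fit is therefore
$$\lambda\lesssim\Gamma_{d+1}\big(f;1/(2d+2)\big)\lesssim\Gamma_{d+1}(f).$$

For fixed $a$, put $F(x)=c(P_{a,x};a,x)$. For $Z\subset W$, the points $[a,X]_Z$ and $[a,X^W]_Z$ are equal. The polynomial
$$Q(Z)=(P_{a,X}-P_{a,X^W})([a,X]_Z)\qquad(Z\subset W)$$
is thus a difference of two residuals, and $\mathbb E\,\psi(Q)\lesssim\lambda$. Its degree-$d$ coefficients are $F_S(X)-F_S(X^W)$ for $S\subset W$. By (3), the quantity $\eta$ of Proposition 7 has mean $\lesssim\lambda$ over $a$.

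Propositions 7 and 5 now apply with $G=\widehat F$, which inherits the vanishing property from $F$. They give some $g\in\mathcal A_d$ with $\Gamma_d(f-g)\lesssim\Gamma_{d+1}(f)$. Apply the induction hypothesis to $f-g$. ∎

### 4.4 Higher powers

**Proposition 9.** *For every $p\ge2$ and every product measure, $\operatorname{dist}_d(f)\lesssim\Gamma_{d+1}(f)$.*

*Proof.* Write $\Delta f$ for the random contrast that defines $\Gamma_{d+1}(f)$.

*Step 1: a linear inverse.* Let $\pi_k$ be the probability that a set of size $k$ meets all $d+1$ groups. Then $\pi_k=0$ for $k\le d$, and for $k>d$,
$$\pi_k\ge\pi_{d+1}>0,\qquad1-\pi_k\le(d+1)\Big(\frac d{d+1}\Big)^k.$$
By (A1), the operator $Nv=(-1)^{d+1}\mathbb E(\Delta v\mid X)$ equals $\sum_k\pi_k\Pi_k$. Its norm on every $L_q$ is at most $2^{d+1}$. For each integer $r\ge1$,
$$\Phi:=\sum_{k>d}\pi_k^{-1}\Pi_k=\sum_{j=0}^{r-1}(I-N)^j(I-\Pi_{\le d})+\sum_{k>d}\frac{(1-\pi_k)^r}{\pi_k}\Pi_k.$$
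Given $1<q<\infty$, choose $r$ so that $C_q(d/(d+1))^r\le1/2$, where $C_q$ is Bourgain's constant. The last series is then dominated in operator norm by a geometric series. Thus the operator $L\xi=(-1)^{d+1}\Phi\,\mathbb E(\xi\mid X)$ has $L_q$ norm at most $C(d,q)$, and
$$L\Delta v=v-\Pi_{\le d}v.\tag{6}$$

*Step 2: self-improvement.* Subtract a best model, so that $\delta:=\operatorname{dist}_d(f)=\mathbb E\psi(f)$. Put $\varepsilon=\Gamma_{d+1}(f)$. Let $t\ge1$ and $\beta=\varepsilon+\delta/t^2$.

Let $u=f\mathbf 1\{|f|>1\}$. The contrast $\Delta u$ is nonzero with probability at most $2^{d+1}\delta$. Its size is at most $1+2^{d+1}$ unless $|\Delta f|>1$, an event of probability at most $\varepsilon$. Hence $\mathbb E\min(1,|\Delta u/t|^2)\lesssim\beta$. Proposition 8, applied to $u/t$, gives $g\in\mathcal A_d$ with $\Pr\{|u-g|>t\}\lesssim\beta$.

Put $v=(f-g)\mathbf 1\{|u-g|\le t\}$. Then $|v|\le2t$, and $v=f-g$ outside a set of measure $\lesssim\beta$. Write $\Delta v=\xi_1+\xi_2$, where $\xi_1=\Delta f\,\mathbf 1\{|\Delta f|\le1\}$. We have $|\xi_2|\lesssim t$ and $\Pr\{\xi_2\ne0\}\lesssim\beta$. Thus
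$$\mathbb E|\xi_1|^p\le\varepsilon,\qquad\mathbb E|\xi_2|^{3/2}\lesssim t^{3/2}\beta.$$
Use (6), the bounds on $L$ for $q=p$ and $q=3/2$, and the inequality $\psi(y)\le\min(|y|^p,|y|^{3/2})$. We obtain
$$\delta\le\mathbb E\,\psi(f-g-\Pi_{\le d}v)\lesssim\beta+\varepsilon+t^{3/2}\beta\lesssim t^{3/2}\varepsilon+t^{-1/2}\delta.$$
A large enough $t$, depending only on $d$ and $p$, absorbs the last term. ∎

## 5 Return to general losses

The algorithm refers neither to an exponent nor to a scale. We use this to pass from truncated powers to all doubling losses.

*Proof of Theorems 1 and 2.* First take the loss $\psi$. Consider round $k$, conditionally on the earlier rounds. Let $P\in\mathcal A_k$ be a best model for $f_k$. Used on every box, it is a local fit with error
$$\lambda=\operatorname{dist}_k(f_k)\lesssim\Gamma_{k+1}(f_k),$$
by Proposition 9.

Each design point $[a,X]_Z$ has law $\mu$. Proposition 2 therefore gives $\mathbb E\,\psi(\|F(X)-c(P;a,X)\|)\lesssim\lambda$. The resetting in step 1 can only reduce this error. Since $c_S(P;a,x)$ depends on $x$ only through $x_S$, Proposition 4 gives the same bound for $\widehat F$. Proposition 5 then yields
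$$\mathbb E\,\Gamma_k(f_{k-1})\lesssim\Gamma_{k+1}(f_k).$$

After the constant $g_0$ is subtracted, the expected loss is $\mathbb E\,\Gamma_1(f_0)$. Chaining the rounds gives $\mathbb E\,\psi(f-\hat g)\lesssim\Gamma_{d+1}(f)$. A run on $f$, divided by $t$, is a valid run on $f/t$. Consequently, for every $t>0$,
$$\Pr\{|f(X)-\hat g(X)|\ge t\}\le C(d,p)\,\mathbb E\min(1,|\Delta f/t|^p).\tag{7}$$
Letting $t\to0$ also gives $\Pr\{f\ne\hat g\}\le C(d,p)\Pr\{\Delta f\ne0\}$.

Now let $\ell$ have doubling constant $K$, and choose $p\ge2$ with $2^p\ge2K$. Put $b_j=\ell(2^{j+1})-\ell(2^j)\ge0$ for $j\in\mathbb Z$. If $2^i\le|u|<2^{i+1}$, then
$$\ell(u)\le\ell(0+)+\sum_jb_j\mathbf 1\{|u|\ge2^j\},$$
and
$$\ell(0+)+\sum_jb_j\min(1,|u/2^j|^p)\le\ell(2^{i+1})+\sum_{j>i}\ell(2^{j+1})\,2^{-p(j-i-1)}\le(K+2K^2)\,\ell(u).$$
Sum (7) over $t=2^j$ with weights $b_j$, and add the limiting bound with weight $\ell(0+)$. With Proposition 1(1), now for the loss $\ell$, we conclude that
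$$\operatorname{dist}_d(f)\le\mathbb E\,\ell(f-\hat g)\lesssim\Gamma_{d+1}(f)\lesssim\operatorname{dist}_d(f).$$
This proves Theorem 2 and inequality (1).

Conversely, suppose that (1) holds. Take $f(x)=u\,x_1\cdots x_{d+1}$ on the uniform cube $\{-1,1\}^{d+1}$. Then $\operatorname{dist}_d(f)\le\ell(u)$. With probability $c_d=(d+1)!/(2d+2)^{d+1}$, the contrast equals $\pm2^{d+1}u$. Thus $c_d\,\ell(2u)\le C\ell(u)$, and $\ell$ is doubling. ∎

## 6 Conclusion

For independent features, one random factorial experiment measures the distance to additive models under every doubling loss. The same evaluations of $f$ can be reused for all these losses. One randomized fit, built from linear programs and medians, is competitive for all of them as well.

The results have limits. The learner needs queries, and its guarantee holds in expectation for each loss. The approximation factor is a constant rather than $1+\varepsilon$. We have not optimized its dependence on $d$, and the proof gives large values. Determining that dependence remains open. So does the extension to dependent features, for which the points $[X,Y]_A$ no longer follow the law of the data.

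## Appendix A. Classical facts

**Hoeffding decomposition** [20, Ch. 8]. Every $f$ is an orthogonal sum $\sum_Sf_S$, where $f_S$ depends only on $x_S$ and has mean zero in each coordinate of $S$. Put $\Pi_kf=\sum_{|S|=k}f_S$ and $\Pi_{\le k}=\sum_{j\le k}\Pi_j$. For fixed groups $A_1,\dots,A_k$, differencing one group at a time gives
$$\mathbb E(\Delta_{\mathbf A}f\mid X)=(-1)^k\sum_Sf_S(X),\qquad\mathbb E(\Delta_{\mathbf A}f)^2=2^k\sum_S\mathbb Ef_S^2,\tag{A1}$$
where both sums run over the sets that meet every group.

**Bourgain's theorem** [4], [20, Ch. 10]. For $1<q<\infty$ there is $C_q\ge1$ such that $\|\Pi_{\le k}f\|_q\le C_q^k\|f\|_q$ on every product probability space. In particular, $\Pi_k$ has norm at most $2C_q^k$.

**Bonami's inequality and small-set expansion** [20, Ch. 9]. On the uniform cube, a polynomial of degree at most $k$ satisfies $\|Q\|_q\le(q-1)^{k/2}\|Q\|_2$ for $q\ge2$. Suppose that $\tilde X$ keeps each coordinate of $X$ independently with probability $\sigma$, and resamples it otherwise. Then $\Pr\{X\in B,\ \tilde X\in B\}\le\mu(B)^{2/(1+\sigma)}$.

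**Rosenthal's inequality** [21]. For independent nonnegative variables $\xi_i$ and $r\ge1$,
$$\mathbb E\Big(\sum_i\xi_i\Big)^r\le C(r)\Big[\Big(\sum_i\mathbb E\xi_i\Big)^r+\sum_i\mathbb E\xi_i^r\Big].$$

**Designs** [22]. For fixed $d$, a design of strength $4d$ in $\{0,1\}^n$ with $O_d(n^{2d})$ points can be constructed in polynomial time.
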